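# On the Last-Iterate Convergence of Adversarial Imitation Learning: General Dynamics and Finite Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that generative adversarial imitation learning converges to the expert in every discounted Markov decision process, with a discriminator network of any fixed finite size. The algorithm alternates a gradient step on the original logistic objective, with noise added to the hidden weights, and a natural policy gradient step in policy space. The stepsizes are constant, their ratio is arbitrary, and no regularizer is needed. If the expert has finite relative entropy with respect to the initial policy, the last iterate converges to it almost surely in relative entropy, and hence in total variation. We also give last-iterate rates that do not involve the size of the state space, and a Q-linear rate for finite processes with fully randomized experts.

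## 1 Introduction

The goal of imitation learning is to reproduce the behavior of an expert from its demonstrations. Generative adversarial imitation learning (GAIL) (Ho and Ermon, 2016) does so through a game. A discriminator learns to tell the learner's state-action pairs from the expert's, and the learner treats the output of the discriminator as a cost. Neither problem is solved to completion: the two players alternate small steps, as in generative adversarial networks (GAN) (Goodfellow et al., 2014).

Does this alternation converge to the expert? Cai et al. (2019) studied the question for linear quadratic regulators (LQR), as a model of more general settings. They proved convergence to a saddle point when the cost is linear in its parameter, the regularizer is strongly convex, and the ratio of the stepsizes lies in a prescribed interval. A general answer has to deal with four further obstacles:

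1. the dynamics and the state space are arbitrary,
2. a finite neural discriminator makes the maximization nonconcave,
3. such a discriminator compares only finitely many features at a time, whereas imitation means matching a whole distribution, and
4. the guarantee should hold for the current policy, without averaging or a separation of timescales.

General minimax theory does not supply such an answer. The last iterate of alternating gradient descent-ascent can fail to converge even in matrix games (Nan et al., 2026), and Polyak–Łojasiewicz conditions do not guarantee convergence of the descent-ascent flow (Mourrat, 2026).

This paper overcomes all four obstacles for the natural policy gradient version of GAIL. The discriminator may be a tanh or ReLU network of any depth and width, down to a single hidden unit. Its hidden weights may be trained by any optimizer, provided that they receive Gaussian noise of some fixed positive variance and are clipped to a box. Under these conditions the last iterate converges almost surely to the expert in relative entropy (Theorem 4.6). We assume no mixing, coverage, or smoothness of the dynamics. We also bound the effect of sampling and approximation errors (§4.1) and prove rates for the last iterate (§4.3).

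Two observations drive the analysis. First, the equilibrium discriminator has output weights zero, *whatever its hidden weights are*. A potential function built from the output weights and a relative entropy therefore decreases however the features move, and the curvature of the logistic loss supplies the dissipation. This gives convergence of features. Second, the policy accumulates all past discriminators in its log-density. Their sum splits into a smooth part that grows slowly and a remainder that converges. This structure upgrades convergence of features to convergence in relative entropy.

The closest earlier work is Y. Zhang et al. (2020), who analyze alternating natural policy gradient and gradient ascent with two-layer networks. Their networks are wide enough to stay near their linearization, and their guarantee concerns a mixture of the iterates, up to an error that depends on the width. The no-regret analyses of Syed and Schapire (2007) and Shani et al. (2022) also control averages. Chen et al. (2020) obtain stationary points, Guan et al. (2021) use an inner loop and a strongly concave objective, and Zhou et al. (2026) derive fast rates from regularization. Last-iterate results exist for constrained Markov decision processes, where the Lagrangian is concave in the multiplier (Ding et al., 2023; Lu et al., 2026). For GAN, the argument of Goodfellow et al. (2014) assumes a discriminator of unlimited capacity that is optimized at each step. Later results include local convergence (Nagarajan and Kolter, 2017) and convergence of flows with hidden convex-concave structure (Vlatakis-Gkaragkounis et al., 2021; Mladenovic et al., 2022). Small networks can separate distributions (P. Zhang et al., 2018), but closeness under their tests need not imply closeness in total variation (Arora et al., 2017). To our knowledge, Theorem 4.6 is the first proof that alternating GAIL with a fixed finite network recovers the expert on general state spaces.

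Our policy update is taken in the space of all policies, as is usual in the theory of natural policy gradient (Agarwal et al., 2021). A restricted policy class enters through an error term. We do not treat Euclidean gradient steps on a policy network.

We review the setting in §2 and describe the algorithm in §3. The results are stated in §4 and derived in §5 from auxiliary lemmas, which are proved in the appendix.

**Notation.** We write $\rho(h)=\int h\,d\rho$. The symbol $\|\cdot\|$ is a Euclidean or Hilbert norm, $\|\cdot\|_1$ is the total variation norm of a signed measure, and $\Pi$ is Euclidean projection. All spaces are standard Borel, and all random functions are jointly measurable.

## 2 Background

### 2.1 Markov Decision Process

Fix a state space $\mathcal X$, an action space $\mathcal U$, a transition kernel, an initial distribution, and a discount factor $\beta\in[0,1)$. Let $H=1/(1-\beta)$ and $z=(x,u)$. A policy $\pi(du\,|\,x)$ has the occupancy measure
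$$\rho_\pi=(1-\beta)\sum_{t\ge0}\beta^t\,\mathrm{Law}(z_t).$$
For a bounded cost $c$, define
$$Q^\pi_c(z)=\mathbb E\Big[\sum_{t\ge0}\beta^tc(z_t)\,\Big|\,z_0=z\Big],\qquad A^\pi_c(x,u)=Q^\pi_c(x,u)-\int Q^\pi_c(x,u')\,\pi(du'\,|\,x).$$
We compare two policies by the relative entropy
$$\mathcal K(\pi\|\pi')=\mathbb E_{x\sim\rho_\pi}\,\mathrm{KL}\big(\pi(\cdot\,|\,x)\,\|\,\pi'(\cdot\,|\,x)\big).$$
We use three standard facts:
$$\rho_{\pi'}(A^\pi_c)=\rho_{\pi'}(c)-\rho_\pi(c),\tag{2.1}$$
$$\mathrm{KL}(\rho_\pi\|\rho_{\pi'})\le H\,\mathcal K(\pi\|\pi'),\tag{2.2}$$
$$\rho(h)\le \mathrm{KL}(\rho\|\rho')+\log\rho'(e^h)\quad\text{for bounded }h.\tag{2.3}$$
The first is the performance difference identity (Kakade and Langford, 2002), and the third is the Donsker–Varadhan inequality. For the second, let $k_t$ be the expected divergence between the two action distributions at time $t$ under $\pi$. By the chain rule, the divergence between the laws of $(z_0,\dots,z_t)$ is $\sum_{j\le t}k_j$. Data processing and joint convexity then bound the left side of (2.2) by $(1-\beta)\sum_t\beta^t\sum_{j\le t}k_j=H\mathcal K(\pi\|\pi')$.

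### 2.2 Imitation Learning

The demonstrations are described by a probability measure $\rho_{\mathrm E}$ on $\mathcal X\times\mathcal U$. For exact recovery it will be the occupancy measure of an expert $\pi_{\mathrm E}$. Until then it may be arbitrary, for example an empirical measure. With the entropy weight set to zero, GAIL is the problem
$$\min_\pi\max_D\ \rho_\pi(\log D)+\rho_{\mathrm E}\big(\log(1-D)\big).\tag{2.4}$$

## 3 Algorithm

### 3.1 Minimax Formulation

The discriminator is $D_\theta=1/(1+e^{-f_\theta})$, where
$$f_\theta(z)=\langle w,\phi_v(z)\rangle,\qquad \theta=(w,v)\in\mathcal W\times\mathcal V,\qquad \|\phi_v(z)\|\le1 .$$
Here $v$ collects the hidden weights and $\phi_v$ is the last hidden layer. The output weights lie in the ball $\mathcal W=\{\|w\|\le r\}$, $r\ge1$, of a separable Hilbert space. For a network this space is finite-dimensional. A fixed feature map or kernel corresponds to a one-point set $\mathcal V$.

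Let
$$a(f)=\log\frac{2}{1+e^{-f}}=\frac f2-\log\cosh\frac f2 .$$
We consider the objective
$$m(\pi,\theta)=\rho_\pi\big(a(f_\theta)\big)+\rho_{\mathrm E}\big(a(-f_\theta)\big)-\frac\gamma2\|w\|^2,\qquad 0\le\gamma\le\frac12 .\tag{3.1}$$
The weight decay $\gamma$ is optional. For $\gamma=0$, (3.1) is the objective of (2.4) plus a constant. We record that
$$a(0)=0,\quad a(f)\le f/2,\quad |a'|\le1,\quad e^{-r}/4\le -a''(f)\le1/4\ \text{ for }|f|\le r.\tag{3.2}$$

### 3.2 Gradient Algorithm

Start from any $(\pi_0,w_0,v_0)$ and write $\rho_i=\rho_{\pi_i}$. Iteration $i$ updates the hidden weights, the output weights, and the policy, in this order.

For a network with $\mathcal V=[-b,b]^q$, let $v_i'\in\mathcal V$ be the output of any optimizer, for instance $v_i'=\Pi_{\mathcal V}[v_i+\lambda\nabla_vm(\pi_i,\theta_i)]$. Set
$$v_{i+1}=\Pi_{\mathcal V}[v_i'+\sigma\xi_i],\tag{3.3}$$
where $\xi_i$ is a fresh standard Gaussian vector and $\sigma>0$ is fixed. More generally, any rule that satisfies Condition 4.1 below is allowed.

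Next let $g_i(w)=m(\pi_i,(w,v_{i+1}))$, and set
$$w_{i+1}=\Pi_{\mathcal W}\big[w_i+\lambda(\nabla g_i(w_i)+e_i)\big],\tag{3.4}$$
$$\pi_{i+1}(du\,|\,x)\ \propto\ \pi_i(du\,|\,x)\,\exp\big(-\eta\,\widehat Q_i(x,u)\big).\tag{3.5}$$
Here $e_i$ is the error of the gradient estimate. The critic $\widehat Q_i$ estimates $Q_i=Q^{\pi_i}_{c_i}$, where
$$f_i=f_{\theta_{i+1}},\qquad c_i=a(f_i)=\log(2D_{\theta_{i+1}}).$$
Since $|Q_i|\le H\|w_{i+1}\|$, we require $|\widehat Q_i|\le H\|w_{i+1}\|$ as well. The *exact* algorithm has $e_i=0$ and $\widehat Q_i=Q_i$. For tabular softmax policies, (3.5) is then the natural policy gradient step of Kakade (2001).

Let $\mathcal F_i$ be the history before iteration $i$, and let $\mathbb E_i$ be expectation given $\mathcal F_i$. Let $\mathcal G_i$ also include the two discriminator updates. The critic may use a fresh random seed. We call it *unbiased* if averaging $\widehat Q_i(z)$ over that seed gives $Q_i(z)$ for every $z$. One example is $Hc_i(z_\tau)$, where $z_\tau$ is the endpoint of a single simulated rollout from $z$ of geometric length. Likewise, minibatches of $B_i$ independent samples from $\rho_i$ and $\rho_{\mathrm E}$ give $\mathbb E\|e_i\|^2\le2/B_i$.

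We write $A_i$ and $\widehat A_i$ for $Q_i$ and $\widehat Q_i$ centered under $\pi_i(\cdot\,|\,x)$.

## 4 Main Results

We first show that the iteration is stable, then that it recovers the expert, and finally how fast it converges. The training of the hidden layers enters only through the following condition.

**Condition 4.1.** There are a probability measure $\nu$ on $\mathcal V$ and constants $0<\mu\le1\le M$ such that $\mu\nu\le \mathrm{Law}(v_{i+1}\,|\,\mathcal F_i)\le M\nu$ for all $i$.

For fixed features this holds with $\mu=M=1$. The measure $\nu$ defines the maximum mean discrepancy
$$\mathrm{MMD}(\rho,\rho')^2=\int\|(\rho-\rho')(\phi_v)\|^2\,\nu(dv),$$
and we abbreviate $\mathrm{MMD}_i=\mathrm{MMD}(\rho_i,\rho_{\mathrm E})$. Let $\kappa\in[0,1]$ be any constant such that
$$\int\rho_{\mathrm E}\big(\langle w,\phi_v\rangle^2\big)\,\nu(dv)\ge\kappa\|w\|^2\quad\text{for all }w,\tag{4.1}$$
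and define
$$\chi=\frac\gamma2+\frac{\mu\kappa e^{-r}}8,\qquad \zeta=\frac{96}\lambda+\frac{24}\chi .$$

### 4.1 Stability Guarantee

The constant $\chi$ measures the damping of the discriminator. It may come from weight decay or from the curvature of the logistic loss. Each stepsize is bounded separately.

**Condition 4.2.** We have $\chi>0$, $\ 0<\lambda\le1/2$, and $0<\eta\le\chi/(4H^2)$.

For a comparison policy $\bar\pi$, define the potential function and the dissipation
$$P_i(\bar\pi)=\frac{\mathcal K(\bar\pi\|\pi_i)}\eta+\frac{\|w_i\|^2}{2\lambda},\qquad \Gamma_i=\frac\chi2\|w_i\|^2+\frac{\mathbb E_i\|w_{i+1}-w_i\|^2}{8\lambda}.$$
Let $b_i\ge0$ be the least number with $\mathbb E[\rho_{\bar\pi}(\widehat A_i-A_i)\,|\,\mathcal G_i]\le b_i\|w_{i+1}\|$. It is zero for an unbiased critic. The total error at iteration $i$ is
$$\varepsilon_i=\|e_i\|+b_i+\|(\rho_{\bar\pi}-\rho_{\mathrm E})(\phi_{v_{i+1}})\| .$$

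**Lemma 4.3.** Assume Conditions 4.1 and 4.2. For every $\mathcal F_i$-measurable $\bar\pi$ with $P_i(\bar\pi)<\infty$,
$$\mathbb E_iP_{i+1}(\bar\pi)\le P_i(\bar\pi)-\Gamma_i+(2/\chi)\,\mathbb E_i\varepsilon_i^2.\tag{4.2}$$
Moreover,
$$\mu\,\mathrm{MMD}_i^2\le\zeta\,\Gamma_i+12\,\mathbb E_i\|e_i\|^2.\tag{4.3}$$

The proof is in §5.1 and does not use $M$. Summing the two inequalities gives, for every policy $\bar\pi$,
$$\sum_{i<n}\mathbb E\,\mathrm{MMD}_i^2\le\frac\zeta\mu\Big(P_0(\bar\pi)+\frac3\chi\sum_{i<n}\mathbb E\,\varepsilon_i^2\Big).\tag{4.4}$$
Thus minibatch noise, the bias of a restricted critic, and a finite set of demonstrations enter only through their mean squared errors.

For the exact algorithm with $\rho_{\bar\pi}=\rho_{\mathrm E}$, the right side of (4.4) does not grow with $n$. For example, let $\mathcal U$ be finite and $\pi_0$ uniform, and take $w_0=0$, $\gamma=\lambda=1/2$, and $\eta=1/(16H^2)$. Then the expected number of iterations with $\mathrm{MMD}_i>\epsilon$, over the entire run, is $O(H^2\log|\mathcal U|/(\mu\epsilon^2))$.

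### 4.2 Global Convergence

Exact recovery requires an expert that the initial policy does not rule out, and features that separate distributions as $v$ varies.

**Condition 4.4.** (a) We have $\rho_{\mathrm E}=\rho_{\pi_{\mathrm E}}$ for a policy with $\mathcal K(\pi_{\mathrm E}\|\pi_0)<\infty$. (b) If two probability measures satisfy $\mathrm{MMD}(\rho,\rho')=0$, then $\rho=\rho'$.

Part (a) holds for every expert, including deterministic ones, when $\mathcal U$ is finite and $\pi_0$ is uniform. The assumptions on the discriminator hold for standard networks.

**Proposition 4.5.** Let $\iota:\mathcal X\times\mathcal U\to\mathbb R^d$ be bounded, measurable, and injective. Let $\phi_v$ be the last hidden layer of a fully connected tanh or ReLU network with biases and input $\iota(z)$, rescaled by a constant so that $\|\phi_v\|\le1$. The depth and widths are arbitrary. Under (3.3), Conditions 4.1 and 4.4(b) hold, and (4.1) holds with some $\kappa>0$. If $v_i'$ is independently reset to zero with probability $p>0$ at each iteration, one can take $\mu=p$.

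The proof is in Appendix C. Since $\kappa>0$, Condition 4.2 can be met with $\gamma=0$. If $\gamma>0$, the stepsizes can be chosen without reference to $\sigma$ or the architecture. We now state the main result.

**Theorem 4.6 (Exact Recovery).** Assume Conditions 4.1, 4.2, and 4.4. Suppose that the critic is unbiased and $\sum_i\mathbb E\|e_i\|^2<\infty$. Then almost surely
$$\mathcal K(\pi_{\mathrm E}\|\pi_i)\to0\qquad\text{and}\qquad w_i\to0 .$$
Consequently, $\|\rho_i-\rho_{\mathrm E}\|_1\to0$, the discriminator tends to $1/2$ uniformly, and the global duality gap
$$\sup_\theta m(\pi_i,\theta)-\inf_\pi m(\pi,\theta_i)$$
tends to zero.

The proof is in §5.2. In particular, the learner approaches the performance of the expert uniformly over all costs bounded by one, whether or not the network can represent them. With one state, the theorem is a statement about GAN with a nonparametric generator.

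The noise in (3.3) cannot simply be dropped. Under noiseless gradient training, every point $(\pi,0,v)$ with $\rho_\pi(\phi_v)=\rho_{\mathrm E}(\phi_v)$ is a fixed point, although $\pi$ matches only finitely many features.

### 4.3 Sublinear and Q-Linear Convergence

The next theorem bounds the discrepancy of the last iterate on an arbitrary state space.

**Theorem 4.7.** Assume Conditions 4.1 and 4.2, an unbiased critic, and $e_i=0$.

(i) Let $\alpha=\mu\chi/(3M\zeta)$. For every $n$ and every policy $\bar\pi$,
$$\mathbb E\,\mathrm{MMD}_n^2\le\frac{2\zeta}{\mu\,(n+1)^{\alpha}}\Big(P_0(\bar\pi)+\frac{2M(n+1)}\chi\,\mathrm{MMD}(\rho_{\bar\pi},\rho_{\mathrm E})^2\Big).$$

(ii) Suppose also that the features are fixed, the algorithm is exact, Condition 4.4(a) holds, $\gamma>0$, and $\eta H\le\lambda\gamma^2/6$. Then
$$\mathrm{MMD}_n^2\le\frac{8\zeta P_0(\pi_{\mathrm E})}{\gamma\,(n+1)} .$$

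The proof is in §5.3. Part (ii) gives the last iterate the $n^{-1/2}$ rate in $\mathrm{MMD}$ that the no-regret analyses cited above give to averages. The exponent in part (i) can be very small, because $M/\mu$ may be exponential in the number of hidden weights.

Part (i) also covers deterministic experts with continuous actions, for which Condition 4.4(a) fails. Consider LQR with a stabilizing expert $u=-K_{\mathrm E}x$, an initial state with finite second moment, and uniformly Lipschitz features. Let $\pi_0=\mathcal N(-K_0x,I)$ and $\bar\pi=\mathcal N(-K_{\mathrm E}x,s^2I)$ with $s=(n+1)^{-1/2}$. The Gaussian formula gives $P_0(\bar\pi)=O(\log n)$, and coupling the two stable closed loops gives $\mathrm{MMD}(\rho_{\bar\pi},\rho_{\mathrm E})=O(s)$. Hence $\mathbb E\,\mathrm{MMD}_n^2=O(n^{-\alpha}\log n)$.

We claim no rate in relative entropy on general state spaces. On finite ones we have the following, where $P_i=P_i(\pi_{\mathrm E})$.

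**Theorem 4.8.** Assume the hypotheses of Theorem 4.6, with $e_i=0$ and with $\mathcal X$ and $\mathcal U$ finite. For $S>P_0$, the event $\mathcal E=\{\sup_iP_i\le S\}$ has probability at least $1-P_0/S$. There is $c\in(0,1)$, independent of $n$, such that
$$\mathbb E[P_n\mathbf 1_{\mathcal E}]\le 1/(cn)\qquad(n\ge1).$$
If the expert gives positive probability to every action at every state it visits, then $\mathbb E_iP_{i+1}\le(1-c)P_i$ whenever $P_i\le S$, and $\mathbb E[P_n\mathbf 1_{\mathcal E}]\le(1-c)^nP_0$.

The proof is in §5.3.

## 5 Proof of Main Results

### 5.1 Proof of Stability Guarantee

Potentials of the form $P_i$ are conserved by continuous-time learning in bilinear games with an interior equilibrium (Mertikopoulos et al., 2018; Bailey and Piliouras, 2019). Damping by the curvature of the loss appears in the local analysis of Nagarajan and Kolter (2017). The next two lemmas make these effects global and allow the features to move. The same quantity $g_i(w_{i+1})$ occurs in both, with opposite effects on the potential. Write $\delta_i=w_{i+1}-w_i$.

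**Lemma 5.1.** We have $\log(d\pi_{i+1}/d\pi_i)=-\eta\widehat A_i-\ell_i$, where $0\le\ell_i(x)\le\eta^2H^2\|w_{i+1}\|^2/2$. Moreover,
$$\frac{\mathbb E[\mathcal K(\bar\pi\|\pi_{i+1})\,|\,\mathcal G_i]-\mathcal K(\bar\pi\|\pi_i)}\eta\le-g_i(w_{i+1})+(\varepsilon_i-\|e_i\|)\|w_{i+1}\|+\frac{\eta H^2}2\|w_{i+1}\|^2 .$$

**Lemma 5.2.** Let $\lambda\le1/2$ and $q_i=\frac\gamma2\|w_i\|^2+\frac{e^{-r}}8\rho_{\mathrm E}(\langle w_i,\phi_{v_{i+1}}\rangle^2)$. Then
$$\frac{\|w_{i+1}\|^2-\|w_i\|^2}{2\lambda}\le g_i(w_{i+1})-q_i-\frac{\|\delta_i\|^2}{4\lambda}+\|e_i\|\|w_{i+1}\|,\tag{5.1}$$
$$\|(\rho_i-\rho_{\mathrm E})(\phi_{v_{i+1}})\|\le2\big(\|\delta_i\|/\lambda+\|w_i\|+\|e_i\|\big).\tag{5.2}$$

Both lemmas are proved in Appendix A.

*Proof of Lemma 4.3.* Adding Lemma 5.1 and (5.1) gives
$$\mathbb E[P_{i+1}(\bar\pi)\,|\,\mathcal G_i]-P_i(\bar\pi)\le-q_i-\frac{\|\delta_i\|^2}{4\lambda}+\varepsilon_i\|w_{i+1}\|+\frac{\eta H^2}2\|w_{i+1}\|^2 .$$
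By Young's inequality and $\eta H^2\le\chi/4$, the last two terms are at most
$$\frac{2\varepsilon_i^2}\chi+\frac\chi4\|w_{i+1}\|^2\le\frac{2\varepsilon_i^2}\chi+\frac\chi2\|w_i\|^2+\frac\chi2\|\delta_i\|^2 .$$
We have $\chi/2\le3/16\le1/(8\lambda)$. Since $w_i$ is $\mathcal F_i$-measurable, Condition 4.1 and (4.1) give $\mathbb E_iq_i\ge\chi\|w_i\|^2$. Taking $\mathbb E_i$ proves (4.2).

Now square (5.2) and take $\mathbb E_i$. The left side is at least $\mu\,\mathrm{MMD}_i^2$. The right side is at most $12\,\mathbb E_i(\|\delta_i\|^2/\lambda^2+\|w_i\|^2+\|e_i\|^2)$. This proves (4.3). ∎

### 5.2 Proof of Global Convergence

Assume the hypotheses of Theorem 4.6. With $\bar\pi=\pi_{\mathrm E}$ we have $\varepsilon_i=\|e_i\|$, so Lemma 4.3 gives
$$\sum_i\mathbb E\|w_i\|^2<\infty,\qquad\sum_i\mathbb E\,\mathrm{MMD}_i^2<\infty.\tag{5.3}$$
A nonnegative adapted process with $\mathbb E_iP_{i+1}\le P_i+t_i$, where $t_i\ge0$ and $\sum_it_i<\infty$ almost surely, converges almost surely (Robbins and Siegmund, 1971). Hence $P_i(\pi_{\mathrm E})$ converges. Since $w_i\to0$ by (5.3), the sequence $K_n=\mathcal K(\pi_{\mathrm E}\|\pi_n)$ also converges almost surely.

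It remains to show that the limit is zero. This does not follow from $\mathrm{MMD}_n\to0$, which allows $\pi_n$ to oscillate on finer and finer scales. The following lemma rules out such oscillation. Let $L_n=\log(d\pi_n/d\pi_0)$, which is a bounded function for each $n$.

**Lemma 5.3.** Almost surely there are bounded functions $F_n,N_n$ and a finite number $C$ with the following properties.

(a) For all occupancy measures $\rho,\rho'$, we have $(\rho-\rho')(L_n)=-(\rho-\rho')(F_n+N_n)$.

(b) For all probability measures $\rho,\rho'$, we have $|(\rho-\rho')(F_n)|\le C\sqrt n\,\mathrm{MMD}(\rho,\rho')$.

(c) For every positive integer $k$, we have $\rho_0(e^{k|N_n-N_j|})\to1$ as $n,j\to\infty$.

We also need a deterministic compactness statement.

**Lemma 5.4.** Assume Condition 4.4. Let $\pi^n$ be policies with $\sup_n\mathcal K(\pi^n\|\pi_0)<\infty$ and $\mathrm{MMD}(\rho_{\pi^n},\rho_{\mathrm E})\to0$. Then $\rho_{\pi^n}(h)\to\rho_{\mathrm E}(h)$ for every bounded measurable $h$, and $\liminf_n\mathcal K(\pi^n\|\pi_0)\ge\mathcal K(\pi_{\mathrm E}\|\pi_0)$.

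Both lemmas are proved in Appendix B.

*Proof of Theorem 4.6.* Fix a sample path on which Lemma 5.3 holds, $K_n$ converges, and $\sum_n\mathrm{MMD}_n^2<\infty$. Let $R_n=\mathcal K(\pi_n\|\pi_0)=\rho_n(L_n)$. Since $K_n=K_0-\rho_{\mathrm E}(L_n)$, Lemma 5.3(a) gives
$$K_n+R_n=K_0-(\rho_n-\rho_{\mathrm E})(F_n+N_n).\tag{5.4}$$
This is an approximate form of the Pythagorean identity of Csiszár (1975).

Since $\sum_n1/n$ diverges, there is an infinite set $\mathcal J$ of indices along which $n\,\mathrm{MMD}_n^2\to0$. By Lemma 5.3(b),
$$(\rho_n-\rho_{\mathrm E})(F_n)\to0\quad\text{along }\mathcal J.\tag{5.5}$$

Fix $\epsilon\in(0,1)$ and an integer $k\ge H/\epsilon$. By Lemma 5.3(c), there is $j$ such that $\log\rho_0(e^{k|N_n-N_j|})\le1$ for all $n\ge j$. Apply (2.3) with $h=k|N_n-N_j|$ and $\rho'=\rho_0$, and then use (2.2). This gives
$$\rho_n(|N_n-N_j|)\le\epsilon(R_n+1),\qquad\rho_{\mathrm E}(|N_n-N_j|)\le\epsilon(K_0+1).$$
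Substituting into (5.4), we obtain for $n\ge j$
$$K_n+(1-\epsilon)R_n\le(1+\epsilon)K_0+2\epsilon+|(\rho_n-\rho_{\mathrm E})(F_n)|+|(\rho_n-\rho_{\mathrm E})(N_j)|.\tag{5.6}$$

We use (5.6) twice. First, $N_j$ is a fixed bounded function and $K_n\ge0$, so (5.5) and (5.6) show that $R_n$ is bounded along $\mathcal J$. Lemma 5.4 therefore applies along $\mathcal J$. It shows that the last term of (5.6) tends to zero and that $\liminf_{n\in\mathcal J}R_n\ge K_0$. Returning to (5.6), we get
$$\limsup_{n\in\mathcal J}K_n\le2\epsilon(K_0+1).$$
Since $\epsilon$ is arbitrary and the whole sequence $K_n$ converges, $K_n\to0$.

By (2.2) and Pinsker's inequality, $\|\rho_n-\rho_{\mathrm E}\|_1^2\le2HK_n\to0$. Also $|f_{\theta_n}|\le\|w_n\|\to0$. Finally, (3.2) gives
$$\sup_\theta m(\pi_n,\theta)\le\frac r2\|\rho_n-\rho_{\mathrm E}\|_1,\qquad\inf_\pi m(\pi,\theta_n)\ge-2\|w_n\|-\frac\gamma2\|w_n\|^2 .$$
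The duality gap is nonnegative, so it tends to zero. ∎

### 5.3 Proof of Sublinear and Q-Linear Convergence

For Theorem 4.7(i) we compare the algorithm with its own earlier iterates. This device is used for stochastic gradient descent by Shamir and Zhang (2013) and Attia et al. (2025).

*Proof of Theorem 4.7(i).* Fix $n$, and let $y_i=\mathbb E\,\Gamma_i$ and $S_j=\sum_{i=j}^ny_i$. For any comparison policy, Condition 4.1 gives $\mathbb E_i\varepsilon_i^2\le M\,\mathrm{MMD}(\rho_{\bar\pi},\rho_{\mathrm E})^2$. Summing (4.2) from $0$ to $n$ therefore yields
$$S_0\le P_0(\bar\pi)+\frac{2M(n+1)}\chi\mathrm{MMD}(\rho_{\bar\pi},\rho_{\mathrm E})^2.\tag{5.7}$$

Next sum (4.2) from $j$ to $n$ with the comparison policy $\pi_j$. We have $P_j(\pi_j)=\|w_j\|^2/(2\lambda)\le\Gamma_j/(\lambda\chi)$, and $\mathrm{MMD}_j^2\le\zeta\Gamma_j/\mu$ by (4.3). Hence
$$S_j\le\Big(\frac1{\lambda\chi}+\frac{2M\zeta(n-j+1)}{\mu\chi}\Big)y_j\le\frac{n-j+1}\alpha\,y_j .$$
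For $j<n$ it follows that $S_{j+1}=S_j-y_j\le\big(1-\alpha/(n-j+1)\big)S_j$. Since $\alpha<1$,
$$y_n=S_n\le S_0\exp\Big(-\alpha\sum_{k=2}^{n+1}\frac1k\Big)\le\frac{2S_0}{(n+1)^{\alpha}} .$$
Combining this with (5.7) and (4.3) completes the proof. ∎

For part (ii) we use a second potential, of the type used by Yang et al. (2020). Define
$$\Phi_i=\max_{w\in\mathcal W}g_i(w),\qquad E_i=\Phi_i-g_i(w_{i+1}),\qquad Z_i=\Phi_i+E_i .$$

**Lemma 5.5.** Under the hypotheses of Theorem 4.7(ii), $Z_{i+1}\le Z_i$ and $\mathrm{MMD}_i^2/8\le Z_i\le\zeta\Gamma_i/\gamma$.

The proof is in Appendix D.

*Proof of Theorem 4.7(ii).* By (4.2), $\sum_i\Gamma_i\le P_0(\pi_{\mathrm E})$. Lemma 5.5 then gives $(n+1)\mathrm{MMD}_n^2/8\le\sum_{i\le n}Z_i\le\zeta P_0(\pi_{\mathrm E})/\gamma$. ∎

*Proof of Theorem 4.8.* By (4.2), $\mathbb E_iP_{i+1}\le P_i-\Gamma_i$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\mathcal E)\ge1-P_0/S$.

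By Condition 4.4(b), $\mathrm{MMD}$ is induced by a norm on the finite-dimensional space of signed measures of total mass zero. Hence (4.3) gives, for some $c_1>0$,
$$\Gamma_i\ge c_1\big(\|\rho_i-\rho_{\mathrm E}\|_1^2+\|w_i\|^2\big).\tag{5.8}$$

Suppose that $P_i\le S$. Fix a state $x$ with marginal probability $\rho_{\mathrm E}(x)>0$, and write $p=\pi_{\mathrm E}(\cdot\,|\,x)$ and $p'=\pi_i(\cdot\,|\,x)$. For $u$ in the support of $p$,
$$p(u)\log\frac1{p'(u)}-\log|\mathcal U|\le\mathrm{KL}(p\|p')\le\frac{\eta S}{\rho_{\mathrm E}(x)} .$$
Thus $p'(u)\ge c_2>0$ on that support, with $c_2$ independent of $i$. From $\log t\le t-1$ we get
$$\mathrm{KL}(p\|p')\le\sum_{u:\,p(u)>0}\frac{p(u)\,(p(u)-p'(u))}{p'(u)}\le\frac{\|p-p'\|_1}{c_2}.$$
If $p$ has full support, the middle sum equals $\sum_u(p(u)-p'(u))^2/p'(u)$, which is at most $\|p-p'\|_1^2/c_2$. The triangle inequality also gives $\rho_{\mathrm E}(x)\|p-p'\|_1\le2\|\rho_i-\rho_{\mathrm E}\|_1$.

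Together with (5.8) and $\|w_i\|\le r$, these bounds show that on $\{P_i\le S\}$ we have $\Gamma_i\ge cP_i^2$ in general, and $\Gamma_i\ge cP_i$ in the case of full support. Let $t_i=\mathbb E[P_i\mathbf 1\{\max_{j\le i}P_j\le S\}]$. By Jensen's inequality, $t_{i+1}\le t_i-ct_i^2$, which implies $t_n\le1/(cn)$. In the case of full support, $t_{i+1}\le(1-c)t_i$. ∎

## References

Agarwal, A., Kakade, S., Lee, J. and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.

Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.

Attia, A., Schliserman, M., Sherman, U. and Koren, T. (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint.

Bailey, J. and Piliouras, G. (2019). Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*.

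Cai, Q., Hong, M., Chen, Y. and Wang, Z. (2019). On the global convergence of imitation learning: A case for linear quadratic regulator. arXiv:1901.03674.

Chen, M., Wang, Y., Liu, T., Yang, Z., Li, X., Wang, Z. and Zhao, T. (2020). On computation and generalization of generative adversarial imitation learning. *ICLR*.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.

Ding, D., Wei, C.-Y., Zhang, K. and Ribeiro, A. (2023). Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*.

Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.

Guan, Z., Xu, T. and Liang, Y. (2021). When will generative adversarial imitation learning algorithms attain global convergence. *AISTATS*.

Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.

Kakade, S. (2001). A natural policy gradient. *NeurIPS*.

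Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Lu, M., Lin, M. Q., Chen, M. and Vaswani, S. (2026). Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.

Mertikopoulos, P., Papadimitriou, C. and Piliouras, G. (2018). Cycles in adversarial regularized learning. *SODA*.

Mladenovic, A., Sakos, I., Gidel, G. and Piliouras, G. (2022). Generalized natural gradient flows in hidden convex-concave games and GANs. *ICLR*.

Mourrat, J.-C. (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.

Nagarajan, V. and Kolter, J. Z. (2017). Gradient descent GAN optimization is locally stable. *NeurIPS*.

Nan, T., Iyengar, G., Kroer, C. and Das Gupta, S. (2026). AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.

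Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Shani, L., Zahavy, T. and Mannor, S. (2022). Online apprenticeship learning. *AAAI*.

Syed, U. and Schapire, R. (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS*.

Vlatakis-Gkaragkounis, E., Flokas, L. and Piliouras, G. (2021). Solving min-max optimization with hidden structure via gradient descent ascent. *NeurIPS*.

Yang, J., Kiyavash, N. and He, N. (2020). Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*.

Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. (2018). On the discrimination-generalization tradeoff in GANs. *ICLR*.

Zhang, Y., Cai, Q., Yang, Z. and Wang, Z. (2020). Generative adversarial imitation learning with neural network parameterization: Global optimality and convergence rate. *ICML*.

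Zhou, H., Li, S., Braverman, A. and Zhang, W. (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

## Appendix A. Proof of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* The first identity follows from (3.5) with
$$\ell_i(x)=\log\int e^{-\eta\widehat A_i(x,u)}\,\pi_i(du\,|\,x).$$
Under $\pi_i(\cdot\,|\,x)$, the variable $\widehat A_i$ has mean zero and lies in an interval of length $2H\|w_{i+1}\|$. Jensen's inequality and Hoeffding's lemma give the two bounds on $\ell_i$.

Integrating the identity against $\rho_{\bar\pi}$ and using (2.1), as in Agarwal et al. (2021), we get
$$\mathcal K(\bar\pi\|\pi_{i+1})-\mathcal K(\bar\pi\|\pi_i)=\eta(\rho_{\bar\pi}-\rho_i)(c_i)+\eta\rho_{\bar\pi}(\widehat A_i-A_i)+\rho_{\bar\pi}(\ell_i).$$
By (3.2), $a(f)\le f/2\le-a(-f)$. Therefore
$$\rho_{\bar\pi}(c_i)\le\tfrac12\rho_{\mathrm E}(f_i)+\tfrac12(\rho_{\bar\pi}-\rho_{\mathrm E})(f_i)\le-\rho_{\mathrm E}\big(a(-f_i)\big)+\|(\rho_{\bar\pi}-\rho_{\mathrm E})(\phi_{v_{i+1}})\|\,\|w_{i+1}\| .$$
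Since $\gamma\ge0$, we have $\rho_i(c_i)+\rho_{\mathrm E}(a(-f_i))\ge g_i(w_{i+1})$. Taking the expectation given $\mathcal G_i$ and using the definition of $b_i$ completes the proof. ∎

*Proof of Lemma 5.2.* Write $g=g_i$ and $\Delta=(\rho_i-\rho_{\mathrm E})(\phi_{v_{i+1}})$. By (3.2), $g$ is concave and its gradient is Lipschitz with constant $1/2+\gamma\le1$. For every value of $v_{i+1}$, we have $g(0)=0$ and $\nabla g(0)=\Delta/2$.

The second derivative of $t\mapsto g(tw_i)$ on $[0,1]$ is at most $-2q_i$. Expanding at $t=1$ gives
$$0=g(0)\le g(w_i)-\langle\nabla g(w_i),w_i\rangle-q_i .$$
By smoothness and $\lambda\le1/2$,
$$g(w_{i+1})\ge g(w_i)+\langle\nabla g(w_i),\delta_i\rangle-\frac{\|\delta_i\|^2}{4\lambda}\ge q_i+\langle\nabla g(w_i),w_{i+1}\rangle-\frac{\|\delta_i\|^2}{4\lambda}.$$
The optimality condition of the projection in (3.4), tested at $0\in\mathcal W$, gives
$$\langle\nabla g(w_i)+e_i,w_{i+1}\rangle\ge\frac{\langle\delta_i,w_{i+1}\rangle}\lambda=\frac{\|w_{i+1}\|^2-\|w_i\|^2+\|\delta_i\|^2}{2\lambda}.$$
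The last two displays imply (5.1).

If the projection is inactive, then $\delta_i=\lambda(\nabla g(w_i)+e_i)$, and
$$\|\Delta\|/2\le\|\nabla g(w_i)\|+\|w_i\|\le\|\delta_i\|/\lambda+\|e_i\|+\|w_i\| .$$
If it is active, then $\|\Delta\|/2\le1\le r=\|w_{i+1}\|\le\|w_i\|+\|\delta_i\|$. In both cases (5.2) holds. ∎

## Appendix B. Proof of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* Let $s_i^2=\mathbb E_i\|w_{i+1}\|^2$. By (5.3), $\sum_i\mathbb Es_i^2<\infty$. In particular, $\sum_is_i^2$ and $\sum_i\|w_i\|^2$ are almost surely finite.

Let $\bar f_i(z)=\mathbb E_if_i(z)$, defined for all $z$ through a regular conditional law of $\theta_{i+1}$ given $\mathcal F_i$. Set
$$F_n=\frac\eta2\sum_{i<n}\bar f_i,\qquad X_i=\frac{f_i-\bar f_i}2+\widehat A_i-A_i,\qquad Y_n=\sum_{i<n}X_i,$$
$$G_n=\sum_{i<n}\Big(\ell_i-\eta\log\cosh\frac{f_i}2\Big),\qquad N_n=\eta Y_n+G_n .$$
All of these functions are bounded for each $n$.

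(a) By Lemma 5.1, $L_n=-\sum_{i<n}(\eta\widehat A_i+\ell_i)$. By (2.1), $(\rho-\rho')(A_i)=(\rho-\rho')(c_i)$ for any two occupancy measures. Substituting $c_i=f_i/2-\log\cosh(f_i/2)$ proves (a).

(b) Apply the Cauchy–Schwarz inequality under the conditional law of $\theta_{i+1}$, and then the upper bound in Condition 4.1. Simultaneously for all $\rho$ and $\rho'$, this gives
$$|(\rho-\rho')(\bar f_i)|\le s_i\sqrt M\,\mathrm{MMD}(\rho,\rho').$$
Since $\sum_{i<n}s_i\le\sqrt n\,(\sum_is_i^2)^{1/2}$, part (b) holds with $C=\frac\eta2(M\sum_is_i^2)^{1/2}$.

(c) By Lemma 5.1 and $0\le\log\cosh(f/2)\le f^2/8$, the $i$-th term of $G_n$ is uniformly bounded by a constant times $\|w_{i+1}\|^2$. Hence $G_n$ converges uniformly, almost surely.

Since the critic is unbiased, $\mathbb E_iX_i(z)=0$ for each $z$. The bounds $|f_i|\le\|w_{i+1}\|$ and $|A_i|,|\widehat A_i|\le2H\|w_{i+1}\|$ give
$$|X_i(z)|\le5Hr,\qquad\mathbb E_iX_i(z)^2\le25H^2s_i^2 .$$
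So $Y_n(z)$ is an $L^2$-bounded martingale and converges almost surely. By Fubini's theorem, almost surely $Y_n$ converges $\rho_0$-almost everywhere.

For an integer $k$ of either sign, the inequality $e^t\le1+t+t^2e^{|t|}/2$ gives $\mathbb E_ie^{kX_i(z)}\le\exp(C_ks_i^2)$, where $C_k=\frac{25}2H^2k^2e^{5Hr|k|}$. Thus
$$\rho_0\big(e^{kY_n}\big)\exp\Big(-C_k\sum_{i<n}s_i^2\Big)$$
is a nonnegative supermartingale, and so it is almost surely bounded. It follows that almost surely $\sup_n\rho_0(e^{k|N_n|})<\infty$ for every $k$.

By the Cauchy–Schwarz inequality, the functions $e^{k|N_n-N_j|}$ are then bounded in $L^2(\rho_0)$, and hence uniformly integrable. They tend to one $\rho_0$-almost everywhere as $n,j\to\infty$. This proves (c). ∎

*Proof of Lemma 5.4.* By (2.2), the densities $d\rho_{\pi^n}/d\rho_0$ have bounded entropy, so they are uniformly integrable. By the Dunford–Pettis theorem, every subsequence has a further subsequence that converges weakly in $L^1(\rho_0)$ to the density of some probability measure $\rho$.

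Along this subsequence, $\rho_{\pi^n}(\phi_v)\to\rho(\phi_v)$ weakly for each $v$. Weak lower semicontinuity of the norm and Fatou's lemma give $\mathrm{MMD}(\rho,\rho_{\mathrm E})=0$. By Condition 4.4(b), $\rho=\rho_{\mathrm E}$. Since every subsequential limit is the same, the first claim follows.

For the second claim, let $h_k$ be $\log(d\pi_{\mathrm E}/d\pi_0)$ truncated to $[-k,k]$. On states where $\pi_{\mathrm E}$ is not absolutely continuous with respect to $\pi_0$, which form a $\rho_{\mathrm E}$-null set, put $h_k=0$. Then $\int e^{h_k(x,u)}\pi_0(du\,|\,x)\le1+e^{-k}$ for every $x$. Applying (2.3) at each state gives
$$\mathcal K(\pi^n\|\pi_0)\ge\rho_{\pi^n}(h_k)-\log(1+e^{-k}).$$
Let $n\to\infty$, and then let $k\to\infty$. The log-density is $\rho_{\mathrm E}$-integrable by Condition 4.4(a), so $\rho_{\mathrm E}(h_k)\to\mathcal K(\pi_{\mathrm E}\|\pi_0)$. ∎

## Appendix C. Proof of Proposition 4.5

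*Condition 4.1.* Let $\nu$ be the law of $\Pi_{\mathcal V}[\sigma\xi]$. Consider one coordinate of (3.3), with center $t\in[-b,b]$. Its density with respect to the corresponding marginal of $\nu$ is $\exp((2ty-t^2)/(2\sigma^2))$ at $y\in(-b,b)$. At $y=\pm b$ it is a ratio of Gaussian tail probabilities. These quantities are bounded above and away from zero, uniformly in $t$ and $y$. Taking products over the coordinates, and averaging over $v_i'$ if it is random, proves Condition 4.1. A reset with probability $p$ makes the conditional law at least $p\nu$.

The measure $\nu$ has full support in $\mathcal V$, and $\phi_v(z)$ is bounded and continuous in $v$. So if an integrand in the definition of $\mathrm{MMD}$ or in (4.1) vanishes $\nu$-almost everywhere, it vanishes on all of $\mathcal V$.

*Positivity of $\kappa$.* Suppose the quadratic form in (4.1) vanishes at $w$. Set all hidden weights to zero, except for the bias of the $j$-th unit of the last hidden layer, which is set to $b$. Then $\phi_v$ is a nonzero constant multiple of the $j$-th basis vector, so $w_j=0$. The form is therefore positive definite, and $\kappa>0$ exists because the dimension is finite.

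*Condition 4.4(b).* Suppose that $\mathrm{MMD}(\rho,\rho')=0$. Keep one unit in each hidden layer and connect consecutive kept units with weight $b$. Leave the input weights $y$ and the bias $t$ of the first kept unit free, and set all other parameters to zero. We obtain
$$(\rho-\rho')\big(h(\langle y,\iota\rangle+t)\big)=0\quad\text{for all }(y,t)\in[-b,b]^{d+1},\tag{C.1}$$
where $h$ is the composition of the activations along this path.

For tanh, $h$ is real-analytic, bounded, and nonconstant. It is not a polynomial, so for each $k$ there is $t\in(-b,b)$ with $h^{(k)}(t)\ne0$. Differentiating (C.1) $k$ times in $y$ at $y=0$ shows that the moments of order $k$ of $\iota$ agree under $\rho$ and $\rho'$. Since $\iota$ is bounded, its two laws agree.

For ReLU, $h(s)$ is a positive multiple of $\max\{s,0\}$, so (C.1) extends to all $(y,t)$ by homogeneity. The right derivative in $t$ shows that the two laws of $\iota$ agree on all closed half-spaces. They are equal by the Cramér–Wold theorem.

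In both cases $\rho=\rho'$, because an injective measurable map between standard Borel spaces is a Borel isomorphism onto its image. ∎

## Appendix D. Proof of Lemma 5.5

Here $\mu=1$. Each $g_i$ is $\gamma$-strongly concave and $1$-smooth, with $g_i(0)=0$ and $\|\nabla g_i(0)\|=\mathrm{MMD}_i/2\le1$. Let $w_i^*$ be its maximizer over $\mathcal W$.

By smoothness, $g_i(w_{i+1})$ is at least the maximum over $w\in\mathcal W$ of
$$g_i(w_i)+\langle\nabla g_i(w_i),w-w_i\rangle-\|w-w_i\|^2/(2\lambda).$$
Choosing $w=w_i+\lambda\gamma(w_i^*-w_i)$ and using strong concavity gives
$$E_i\le(1-\lambda\gamma)\big(\Phi_i-g_i(w_i)\big).\tag{D.1}$$

*Bounds on $Z_i$.* Evaluating $g_i$ at $\nabla g_i(0)\in\mathcal W$ gives $Z_i\ge\Phi_i\ge\mathrm{MMD}_i^2/8$. Strong concavity gives $\Phi_i\le\mathrm{MMD}_i^2/(8\gamma)$, and smoothness gives $-g_i(w_i)\le\mathrm{MMD}_i^2/8+\|w_i\|^2$. By (D.1), (4.3), and $\gamma\le1/2$,
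$$Z_i\le2\Phi_i-g_i(w_i)\le\frac{5}{16\gamma}\mathrm{MMD}_i^2+\|w_i\|^2\le\Big(\frac{5\zeta}{16\gamma}+\frac2\chi\Big)\Gamma_i\le\frac{\zeta\Gamma_i}\gamma .$$

*Monotonicity.* Let $I=(\rho_i-\rho_{i+1})(c_i)$ and $\tau=\|\rho_{i+1}-\rho_i\|_1$. By (2.1), Lemma 5.1, (2.2), and Pinsker's inequality,
$$I=-\rho_{i+1}(A_i)\ge\frac{\mathcal K(\pi_{i+1}\|\pi_i)}\eta\ge\frac{\tau^2}{2\eta H}\ge\frac{3\tau^2}{\lambda\gamma^2}.\tag{D.2}$$
The function $g_{i+1}-g_i$ is $\tau$-Lipschitz and equals $-I$ at $w_{i+1}$. Strong concavity gives $g_i(w)\le\Phi_i-\frac\gamma2\|w-w_i^*\|^2$ on $\mathcal W$, and in particular $\|w_{i+1}-w_i^*\|\le\sqrt{2E_i/\gamma}$. Therefore
$$\Phi_{i+1}\le\Phi_i-I+\sup_w\Big(\tau\|w-w_{i+1}\|-\frac\gamma2\|w-w_i^*\|^2\Big)\le\Phi_i-I+T,$$
where $T=\tau^2/(2\gamma)+\tau\sqrt{2E_i/\gamma}$.

It follows that $\Phi_{i+1}-g_{i+1}(w_{i+1})\le E_i+T$. By (D.1) at index $i+1$, we get $E_{i+1}\le(1-\lambda\gamma)E_i+T$. Young's inequality gives $2T\le\lambda\gamma E_i+3\tau^2/(\lambda\gamma^2)$. Adding these bounds and using (D.2), we conclude that
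$$Z_{i+1}\le Z_i-I-\lambda\gamma E_i+2T\le Z_i .\qquad∎$$
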